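# Large-Scale Multiple Testing of Correlations Without a Fourth-Moment Identity

Claude

*Autonomous unpublished manuscript*

Cai and Liu (2016) gave conditions under which a truncated Benjamini–Hochberg procedure for the pairwise correlations of $p$ variables asymptotically controls the false discovery rate (FDR) and proportion (FDP). One condition is that all mixed fourth moments have the elliptical form. We remove it and study the procedure with studentized statistics and normal approximation. We assume exponential tails, nondegenerate variances, and a dimension that is at most polynomial in the sample size.

Let $\boldsymbol R$ be the correlation matrix. The FDP still concentrates when the number of strong alternatives is of larger order than $\|\boldsymbol R\|_F^2$. This order is sharp. We construct vectors with standard normal coordinates for which the ratio of the two quantities is an arbitrarily large constant, and the FDP has an explicit limit law with atoms arbitrarily close to one. The FDR is more robust. If $\|\boldsymbol R\|_F=o(p)$ with one sample, or both norms are $o(p/\log^5p)$ with two samples, it is asymptotically controlled at all nominal levels outside a set of vanishing Lebesgue measure.

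KEY WORDS: Correlation; False discovery proportion; False discovery rate; Lower bound; Walsh characters.

## 1. INTRODUCTION

Coexpression and connectivity networks are often estimated by testing every entry of a correlation matrix. The hypotheses concern second moments, but the dependence between the test statistics is governed by fourth moments. Sparsity of the correlation matrix does not by itself make the statistics nearly independent.

In the one-sample problem, we observe $n$ independent copies of $\boldsymbol X\in\mathbb R^p$, with correlation matrix $\boldsymbol R=(\rho_{ij})$, and test the $q=p(p-1)/2$ hypotheses $\rho_{ij}=0$. In the two-sample problem, we observe independent samples of sizes $n_1$ and $n_2$ from $\boldsymbol X$ and $\boldsymbol Y$, with correlation matrices $\boldsymbol R_1$ and $\boldsymbol R_2$, and test $\rho_{ij1}=\rho_{ij2}$.

Cai and Liu (2016) treated both problems under a sparsity condition, (C1) or (C1\*), and a tail condition (C3). They also required the standardized coordinates to satisfy, for some $\kappa$,
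$$
\mathrm E\,x_ix_jx_kx_l=\kappa(\rho_{ij}\rho_{kl}+\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk})\quad\text{for all } i,j,k,l. \tag{C2}
$$
This is a system of order $p^4$ exact equations. Their Section 6.3 gives a statistic whose marginal normality does not need (C2), but its use for FDR control is left subject to a further assumption on the dependence between the statistics. For global tests of covariance matrices, Chang et al. (2017) avoided such assumptions by a multiplier bootstrap.

General results on the procedure of Benjamini and Hochberg (1995) do not settle the matter. Liu and Shao (2014) require the correlations between the statistics to be bounded away from one, which can fail without (C2). Zhang (2026) allows perfect correlation under the global null, for bounded neighborhoods or blocks of doubly logarithmic size. Under unrestricted Gaussian dependence, the FDR of two-sided tests can exceed the nominal level $\alpha$ (Dobriban 2026), by an unbounded factor as $\alpha\to0$ (Lei 2026). In that setting Wei (2026) proved $\mathrm P(\mathrm{FDP}\ge\gamma)\le e\alpha/\gamma$.

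In this article, we find how many signals are needed for FDP control when (C2) is dropped. With light tails, each statistic turns out to be strongly correlated with at most $O(\|\boldsymbol R\|_F^2)$ others, whatever the fourth moments are. An example built from Walsh characters attains this bound. Together these give a sharp requirement: the number of strong alternatives must be of larger order than $\|\boldsymbol R\|_F^2$. For a matrix with bounded spectrum this order is $p$, whereas under (C1) and (C2) the requirement is at most logarithmic in $p$. The same bound gives FDR guarantees that need no signals.

Section 2 describes the procedure. Section 3 states the guarantees, and Section 4 gives the lower bound. Section 5 discusses related methods and what remains open. The proofs are in Section 6.

## 2. TESTING PROCEDURE

Write $a=(i,j)$ for a pair with $i<j$, and let $\mathcal I$ be the set of all pairs. In the one-sample case,
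$$
T_a=\sqrt n\,\hat\sigma_{ij}\big/\hat\theta_{ij}^{1/2},
$$
where $\hat\sigma_{ij}$ and $\hat\theta_{ij}$ are the empirical mean and variance of $(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)$, $k\le n$. In the two-sample case,
$$
T_a=\frac{\hat\rho_{ij1}-\hat\rho_{ij2}}{(\hat\theta_{ij1}/n_1+\hat\theta_{ij2}/n_2)^{1/2}}.
$$
Here $\hat\rho_{ijl}$ is the sample correlation, and $\hat\theta_{ijl}$ is the average of $\{\hat x_{ki}\hat x_{kj}-\hat\rho_{ijl}(\hat x_{ki}^2+\hat x_{kj}^2)/2\}^2$ over the empirically standardized observations $\hat x_k$ of sample $l$. These are statistics (23) and (28) of Cai and Liu (2016).

*Large-Scale Correlation Tests With Normal Approximation (LCT-N).* Let $G(t)=2-2\Phi(t)$ and $b_p=(4\log p-2\log\log p)^{1/2}$. For $0<\alpha<1$, put
$$
\hat t=\inf\Big\{0\le t\le b_p:\ qG(t)\le\alpha\max\Big(\sum_{a}I\{|T_a|\ge t\},1\Big)\Big\},
$$
with $\hat t=2\sqrt{\log p}$ if the set is empty. Hypothesis $a$ is rejected when $|T_a|\ge\hat t$.

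Let $\mathcal H_0$ be the set of true nulls, $q_0=\mathrm{Card}(\mathcal H_0)$, and $q_1=q-q_0$. We write $\mathrm{FDP}(\alpha)$ for the proportion of rejections that belong to $\mathcal H_0$, with $0/0=0$, and $\mathrm{FDR}(\alpha)$ for its mean.

## 3. THEORETICAL PROPERTIES

Let $x$ denote an observation with each coordinate standardized to mean zero and variance one. In the one-sample case, define
$$
f_a=x_ix_j-\rho_{ij},\qquad v_a=\frac{\mathrm Ef_a^2}{n},\qquad \lambda_a=\frac{\rho_{ij}}{\sqrt{v_a}},\qquad D=\|\boldsymbol R\|_F^2 .
$$
In the two-sample case, let $n=n_1+n_2$, let $f_{al}=x_ix_j-\rho_{ijl}(x_i^2+x_j^2)/2$ in population $l$, and define
$$
v_a=\frac{\mathrm Ef_{a1}^2}{n_1}+\frac{\mathrm Ef_{a2}^2}{n_2},\qquad \lambda_a=\frac{\rho_{ij1}-\rho_{ij2}}{\sqrt{v_a}},\qquad D=\|\boldsymbol R_1\|_F^2+\|\boldsymbol R_2\|_F^2 .
$$
Note that $D\ge p$. The number of *strong alternatives* is
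$$
S=\mathrm{Card}\{a:|\lambda_a|\ge3\sqrt{\log p}\}.
$$
All limits are taken as $p\to\infty$, under the following conditions with fixed positive constants.

**(A1)** $p\le n^r$. In the two-sample case, also $n_1\asymp n_2$.

**(A2)** $\mathrm E\exp(c_0|x_i|)\le C_0$ for every coordinate of each population.

**(A3)** $nv_a\ge c_1$ for every pair $a$.

The first two are assumed by Cai and Liu, and the third follows from their (C1) and (C2).

Let $W_a$ be the linear part of $T_a$. With bars denoting sample means, $W_a=\bar f_a/\sqrt{v_a}$ or $W_a=(\bar f_{a1}-\bar f_{a2})/\sqrt{v_a}$. It has mean zero and variance one. Put $r_{ab}=\mathrm{cov}(W_a,W_b)$. The next result takes the place of (C2).

**Proposition 1.** Under (A1)–(A3), there is a constant $C$ such that, for every $a$ and $0<\eta\le1$,
$$
\mathrm{Card}\{b:|r_{ab}|>\eta\}\le CD/\eta^3\qquad\text{and}\qquad\sum_b r_{ab}^4\le CD .
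$$

Proposition 1 allows groups of perfectly correlated statistics, but only of size $O(D)$. Such groups are negligible when the rejections are much more numerous.

**Theorem 1.** Suppose that (A1)–(A3) hold and $S/D\to\infty$. Then, for every $0<\alpha<1$,
$$
\mathrm{FDP}(\alpha)-\alpha q_0/q\to0\quad\text{in probability},\qquad \mathrm{FDR}(\alpha)-\alpha q_0/q\to0 .
$$

The next theorem places no lower bound on $S$.

**Theorem 2.** Suppose that (A1)–(A3) hold. Assume $D=o(p^2)$ in the one-sample case and $D=o(p^2/\log^{10}p)$ in the two-sample case.

(a) We have $\int_0^1\{\mathrm{FDR}(\alpha)-\alpha\}_+\,d\alpha\to0$.

(b) For all $0<\alpha<1$ and $0<\gamma\le1$, $\limsup\mathrm P\{\mathrm{FDP}(\alpha)\ge\gamma\}\le\alpha/\gamma$.

(c) If $q_1=0$ or $S/q_1\to1$, then $\limsup\mathrm{FDR}(\alpha)\le\alpha$ for every $0<\alpha<1$.

By (a), $\mathrm{FDR}(\alpha)\le\alpha+o(1)$ outside a set of levels whose measure tends to zero. It also follows that, for any fixed $0<\varepsilon<\alpha$, running LCT-N at a level drawn uniformly from $[\alpha-\varepsilon,\alpha]$, independently of the data, controls the FDR at $\alpha$ asymptotically.

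The one-sample condition $D=o(p^2)$ is weaker than (C1\*). The two-sample condition allows $p^{\xi}$ strong correlations per row for any $\xi<1$. It is implied by (C1) when the cutoff for small correlations in that condition is $o(\log^{-5}p)$, but not for every cutoff that (C1) permits.

## 4. LOWER BOUND

We now show that the condition $S/D\to\infty$ cannot be replaced by $S\ge CD$ for any constant $C$.

Fix $0<\beta<1$ and $M\in\{1,2,4,8,\ldots\}$. Let $K=2^k\to\infty$, and let $H$ be a subspace of $\mathbb F_2^k$ with $M$ elements. Draw $w$ uniformly from $H^\perp$ with probability $\beta$, and uniformly from $\mathbb F_2^k$ otherwise. Let $g\sim N(0,1)$ be independent of $w$. For an integer $d\ge1$ that is fixed or tends to infinity, define $p=Kd$ variables by
$$
X_{s,l}=g\,(-1)^{s\cdot w},\qquad s\in\mathbb F_2^k,\quad 1\le l\le d. \tag{1}
$$
Each coordinate is standard normal. When $d=1$, the matrix $\boldsymbol R$ is block diagonal, with $M\times M$ blocks whose off-diagonal entries equal $\beta$. When also $M=1$, it is the identity.

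**Theorem 3.** Consider the one-sample problem for (1), with $p\le n^r$. Put $\nu=M-\lim d^{-1}$. Then (A1)–(A3) hold, $D\asymp pd=o(p^2)$, and
$$
S/D\to\frac{\nu}{2\{1+(M-1)\beta^2\}} .
$$
For every $0<\alpha<1$, $\mathrm{FDP}(\alpha)$ converges in distribution to $J/(J+\nu)$, where
$$
\mathrm P(J=j)=(1-\alpha)\,e^{-\alpha(\nu+j)}\frac{\{\alpha(\nu+j)\}^j}{j!},\qquad j=0,1,\ldots. \tag{2}
$$
Moreover, $\mathrm{FDR}(\alpha)\to\alpha$. If $d=1$, the FDP and FDR have the same limits in the two-sample problem with $n_1\asymp n_2$, when $\boldsymbol Y$ is given by (1) with $\beta=0$.

Taking $M$ large and $\beta=M^{-1/2}$ makes the limit of $S/D$ at least $(M-1)/4$. Nevertheless,
$$
\liminf\mathrm P\{\mathrm{FDP}(\alpha)>\gamma\}>0\qquad\text{for all }\alpha,\gamma\in(0,1).
$$
Thus Theorem 1 is sharp in the worst case, and no fixed reduction of the nominal level restores FDP control.

For $d=1$, the example satisfies (C1), (C1\*) and (C3). The FDP conclusions of Theorems 3 and 4 of Cai and Liu therefore fail for LCT-N if (C2) alone is removed. For instance, take $M=4$ and $\alpha=0.2$. There are $3p/2$ strong alternatives, yet the limiting FDP is zero with probability $0.44$ and at least $1/2$ with probability $0.13$.

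*Remark 1.* In the one-sample problem the failure occurs at every order of $S$ below $p^2$. Larger orders than $p$ are obtained by letting $d$ grow. This duplicates variables, which (C1\*) permits when $K\ge\log^2p$. In particular, the benefit from many strong correlations described in Section 6.2 of Cai and Liu need not occur without (C2).

For $S=o(p)$, take $M=d=1$ and append $S$ independent bivariate normal pairs with correlation $\beta$. This multiplies $q$ by $1+o(1)$. For any fixed $\alpha'<\alpha$, the proof of Theorem 3 shows that the original problem at level $\alpha'$ makes at least $p/4$ false rejections with limiting probability $\alpha'$. Its threshold is then feasible in the enlarged problem at level $\alpha$. Hence $\liminf\mathrm P\{\mathrm{FDP}(\alpha)>\gamma\}\ge\alpha$ for every $\gamma<1$.

*Remark 2.* The example attains the FDR bound of Theorem 2. Also, for $0<\gamma<1/(1+\nu)$,
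$$
\mathrm P\{\mathrm{FDP}(\alpha)\ge\gamma\}\to1-(1-\alpha)e^{-\alpha\nu}=\alpha(1+\nu)+O(\alpha^2).
$$
So the constant one in Theorem 2(b) cannot be lowered.

## 5. DISCUSSION

### 5.1 Relations to Other Work

Characters of $\mathbb F_2^k$ are a classical source of uncorrelated but dependent variables. We use their closure under multiplication, which reduces about $p^2/2$ products to at most $p$ distinct ones. Clarke and Hall (2009) studied clusters of false discoveries in linear processes. Laws of the form (2) are familiar from independent tests with few alternatives (Finner and Roters 2002). Here each of those tests is replaced by a class of $pd/2$ pairs.

Several tools in the proofs come from earlier work.

- The coupling in Lemma 2 adapts to exceedance counts the smoothing and Strassen argument used for maxima by Chernozhukov, Chetverikov, and Kato (2014).
- Hermite expansions for the variance of false discoveries appear in Schwartzman and Lin (2011).
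- The monotonicity step in Lemma 3 is that of Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008).
- Wei (2026, proof of Theorem 3.4) modifies Gaussian statistics to make them monotone in one null statistic and then integrates over the logarithm of the level. That argument concerns the global null at small levels. We use the same two devices at fixed levels with arbitrary means.
- The reduction of Theorem 2(b) to the true nulls follows Su (2018).

### 5.2 Remaining Questions

We have not proved that the exceptional set of levels in Theorem 2(a) is empty. When neither Theorem 1 nor Theorem 2(c) applies, integrating (b) over $\gamma$ gives only $\limsup\mathrm{FDR}(\alpha)\le\alpha\{1+\log(1/\alpha)\}$ at a prescribed level. We do not claim that the power of $\log p$ in the two-sample condition is optimal. The bootstrap version of the procedure is not treated.

## 6. PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $p$, and $p$ is taken large. For a vector $y$ and $A\subset\mathcal I$, define
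$$
N_A(y,u)=\mathrm{Card}\{a\in A:G(|y_a|)\le u\},\qquad u>0 .
$$
Write $N=N_{\mathcal I}$ and $V=N_{\mathcal H_0}$. We use the standard bounds
$$
G(t)\le e^{-t^2/2},\qquad G(t-h)\le e^{(t+1)h}G(t),\qquad t,h\ge0. \tag{3}
$$

Let $u_p=G(b_p)$, so that $qu_p\asymp\sqrt{\log p}$. Suppose that some $u\ge u_p$ satisfies $\alpha N(T,u)\ge qu$. The largest such $u$, denoted by $\hat u$, satisfies it with equality and equals $G(\hat t)$. Therefore
$$
\mathrm{FDP}(\alpha)=\alpha V(T,\hat u)/(q\hat u). \tag{4}
$$
If there is no such $u$, then $\hat t=2\sqrt{\log p}$.

### 6.1 Proof of Proposition 1

By (A1) and (A3), it suffices to work in one population and bound the number of $b=(k,l)$ with $|\mathrm Ef_af_b|>c\eta$. By (A2), the moments of each fixed order of $x_k$ and $f_a$ are uniformly bounded. In both problems,
$$
|\mathrm Ef_af_b-\mathrm Ef_ax_kx_l|\le C|\rho_{kl}| .
$$
The right side exceeds $c\eta/3$ for at most $CD/\eta^2$ pairs.

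Let $f=f_aI\{|f_a|\le L\}$. Then
$$
|\mathrm E(f_a-f)x_kx_l|\le L^{-2}\,\mathrm E|f_a^3x_kx_l|\le c\eta/3
$$
if $L$ is a sufficiently large constant times $\eta^{-1/2}$. With $x'$ an independent copy of $x$,
$$
\sum_{k,l}(\mathrm Efx_kx_l)^2=\mathrm E\{f(x)f(x')\langle x,x'\rangle^2\}\le L^2\,\mathrm E\langle x,x'\rangle^2=L^2\|\boldsymbol R\|_F^2 .
$$
Hence $|\mathrm Efx_kx_l|>c\eta/3$ for at most $CD/\eta^3$ pairs. This proves the first bound. Multiplying it by $4\eta^3$ and integrating over $(0,1)$ gives the second. ∎

### 6.2 Reduction to a Gaussian Vector

Put $h=(\log p)^{-3}$ and $\delta_0=(\log p)^{-2}$. Lemmas 1 and 2 assume (A1)–(A3).

**Lemma 1.** With probability tending to one, for all $a$ and $t\le3\sqrt{\log p}$, if one of $|T_a|$ and $|\lambda_a+W_a|$ is at least $t$, then the other is at least $t-h$. Moreover, all but a fraction $o_P(1)$ of the strong alternatives have $|T_a|\ge2\sqrt{\log p}$.

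*Proof.* By invariance, we may take the data to be standardized. There are $O(p^2)$ monomials $x_i^kx_j^l$ with $k+l\le4$. By Rosenthal's and Markov's inequalities, for any fixed $m\ge2$, the sample mean of each is within $n^{-0.45}$ of its expectation except with probability $O(n^{-0.05m})$. By (A1), these bounds hold simultaneously with probability tending to one.

The estimators in $T_a$ are smooth functions of these sample means, with uniformly bounded first and second derivatives near the population values. Taylor expansion and (A3) give, uniformly in $a$,
$$
T_a=\{\lambda_a+W_a+O(n^{-0.4})\}\{1+O(n^{-0.45})\}.
$$
This proves the first claim. The second follows from $\mathrm P(|W_a|>\sqrt{\log p}/2)\le4/\log p$ and Markov's inequality. ∎

**Lemma 2.** The data can be coupled with $Z\sim N(\lambda,(r_{ab}))$ so that the following holds with probability tending to one. For $A\in\{\mathcal I,\mathcal H_0\}$ and all $u\ge p^{-3}$,
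$$
N_A(T,u)\le e^{\delta_0}N_A(Z,e^{\delta_0}u),\qquad N_A(Z,u)\le e^{\delta_0}N_A(T,e^{\delta_0}u). \tag{5}
$$
In particular, $\max_{a\in\mathcal H_0}|T_a|<2\sqrt{\log p}$ with probability tending to one.

*Proof.* Let $L=(\log p)^5$ and $\psi(s)=(1+e^{-Ls})^{-1}$. For nonempty $A\in\{\mathcal I,\mathcal H_0\}$ and grid points $t_j=jh\in[0,3\sqrt{\log p}]$, set
$$
F_{A,j}(y)=\log\sum_{a\in A}\{\psi(y_a-t_j)+\psi(-y_a-t_j)\}.
$$
These functions form a map $F$ into $\mathbb R^m$, where $m\le C\log^4p$. For $1\le k\le3$ we have $|\psi^{(k)}|\le CL^k\psi$. Hence the absolute values of all $k$th-order partial derivatives of $F_{A,j}$ sum to at most $CL^k$.

For a closed set $B\subset\mathbb R^m$, let $B^h$ be its closed $h$-neighborhood in the maximum norm. Convolve the indicator of $B^h$ with a smooth product density supported on $[-h,h]^m$. The result $\varphi$ satisfies $I_B\le\varphi\le I_{B^{2h}}$, and each partial derivative of order $k\le3$ is bounded by $Ch^{-k}$. The absolute third-order derivatives of $\varphi\circ F$ thus sum to at most $C(mL/h)^3$.

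The vector $W$ is a sum of $n$ independent centered vectors. By (A2) and (A3), the maximum norm of each has third moment at most $Cn^{-3/2}\log^6p$. The same bound holds for Gaussian vectors with the same covariances. Replace the summands one at a time, expanding to second order. This gives
$$
|\mathrm E\varphi(F(\lambda+W))-\mathrm E\varphi(F(Z))|\le C(mL/h)^3n^{-1/2}\log^6p=:\varepsilon_p\to0 .
$$
Thus $\mathrm P\{F(\lambda+W)\in B\}\le\mathrm P\{F(Z)\in B^{2h}\}+\varepsilon_p$ for all closed $B$. By Strassen's (1965) theorem, this inequality yields a coupling in which $\|F(\lambda+W)-F(Z)\|_\infty\le2h$ with probability at least $1-\varepsilon_p$. Regular conditional distributions extend the coupling to the data and $Z$.

Let $Q_A(y,t)=\mathrm{Card}\{a\in A:|y_a|\ge t\}$ and $\omega=e^{-Lh}=e^{-\log^2p}$. Since $\psi(s)+\psi(-s)=1$,
$$
(1-\omega)Q_A(y,t_j+h)\le e^{F_{A,j}(y)}\le Q_A(y,t_j-h)+2q\omega .
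$$
The counts are integers and $q\omega=o(h)$. Therefore $\|F(y)-F(y')\|_\infty\le2h$ implies
$$
Q_A(y,t_j+h)\le e^{3h}Q_A(y',t_j-h).
$$
Monotonicity in $t$ and Lemma 1 now give $Q_A(T,t)\le e^{3h}Q_A(Z,t-4h)$ for all $t\le3\sqrt{\log p}$. The same holds with $T$ and $Z$ exchanged, and (3) yields (5).

The last claim follows from (5) at $u=G(2\sqrt{\log p})$, because $\mathrm EV(Z,e^{\delta_0}u)=O(1/\sqrt{\log p})$. ∎

### 6.3 Proof of Theorem 1

Let $u_*=\alpha S/(2q)$. Since $S/p\to\infty$, we have $u_*\ge2u_p$. By Lemma 1, with probability tending to one $\hat u$ exists and lies in $[u_*,\alpha]$. By (4) and (5), it suffices to prove
$$
\sup_{u_*/2\le u\le1}\frac{|V(Z,u)-q_0u|}{qu}\to0\quad\text{in probability}. \tag{6}
$$

Write $u=G(t)$, and expand $I\{|z|\ge t\}$ in orthonormal Hermite polynomials, with coefficients $c_k$. The odd coefficients vanish and $\sum c_k^2=u$. Also $c_2=\sqrt2\,t\,\Phi'(t)\le Cu\log(e/u)$. By Mehler's formula, the covariance of the indicators of two nulls $a$ and $b$ is
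$$
\sum_{k\ge1}c_{2k}^2r_{ab}^{2k}\le c_2^2r_{ab}^2+ur_{ab}^4 .
$$
Proposition 1 and the Cauchy–Schwarz inequality give $\sum_br_{ab}^2\le C\sqrt{qD}$. For $qu\ge D$, it follows that
$$
\frac{\mathrm{var}\,V(Z,u)}{(qu)^2}\le C\log^2(e/u)\sqrt{\frac Dq}+\frac{CD}{qu}\le C\sqrt{\frac D{qu}} .
$$
Fix $0<\tau<1$. The sum of these bounds over the grid points $u=e^{-j\tau}\in[u_*/6,1]$ is $O(\sqrt{D/S})=o(1)$. Chebyshev's inequality gives (6) on the grid. Between grid points, monotonicity adds an error $O(\tau)$. Let $\tau\to0$.

The statement about the FDR follows by bounded convergence. ∎

### 6.4 A Gaussian Inequality

Fix a floor $u_*=e^{-\Lambda}$, with $\Lambda\ge1$. For any $\alpha>0$, let
$$
U_\alpha(y)=\max\big(\{u\ge u_*:\alpha N(y,u)\ge qu\}\cup\{u_*\}\big).
$$
This is nondecreasing in $\alpha$ and in each $|y_b|$. Directly from the definition, for $s,s'\ge0$,
$$
N(y,u)\le e^{s}N(y',e^{s'}u)\ \text{ for all }u\ge u_*\quad\Longrightarrow\quad U_\alpha(y)\le U_{\alpha e^{s+s'}}(y'). \tag{7}
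$$

**Lemma 3.** Let $Z$ be a Gaussian vector with at most $q$ coordinates, unit variances, and correlations $r_{ab}$. Let $N$ count all its coordinates and $V$ those with mean zero. Suppose that $\mathrm{Card}\{b:|r_{ab}|>\eta\}\le\epsilon q/\eta^3$ for all $a$ and $0<\eta\le1$. Then, for $\alpha>0$ and $0<\delta\le1$,
$$
\mathrm E\,\frac{V(Z,e^\delta U_\alpha(Z))}{q\,U_{\alpha e^{4\delta}}(Z)}\le e^\delta+u_*+C\epsilon(\Lambda/\delta)^5,
$$
where $C$ is an absolute constant.

*Proof.* Fix a coordinate $a$ with mean zero. The variable $P=G(|Z_a|)$ is uniform, and the residuals $Z_b^\circ=Z_b-r_{ab}Z_a$ are jointly independent of $Z_a$. We must bound the mean of
$$
\Delta_a=I\{P\le e^\delta U_\alpha(Z)\}\big/U_{\alpha e^{4\delta}}(Z).
$$
We always have
$$
\Delta_a\le1/u_*\qquad\text{and}\qquad\Delta_a\le e^\delta/\max(P,u_*). \tag{8}
$$

*Step 1: a monotone envelope.* Let $\tilde Z_b=\max(|Z_b^\circ|,|Z_b|)$ and $\tilde U=U_\alpha(\tilde Z)\ge U_\alpha(Z)$. By convexity, $\tilde Z_b$ is the maximum of $|Z_b^\circ+r_{ab}z|$ over $z$ between $0$ and $Z_a$. Given $Z^\circ$ and the sign of $Z_a$, the threshold $\tilde U$ is therefore nonincreasing in $P$.

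The values of $P$ with $P\le e^\delta\tilde U$ form an interval from $0$ to some $P_0$. In its interior, $\tilde U\ge e^{-\delta}P_0$. Hence
$$
\mathrm E\big[I\{P\le e^\delta\tilde U\}/\tilde U\big]\le e^\delta . \tag{9}
$$

*Step 2: comparison with the envelope.* Put $z_*=2\sqrt\Lambda$ and $\eta=\delta/(6\Lambda)$. Let $\mathcal N_a=\{b:|r_{ab}|>\eta\}$, and let $\mathcal F_a$ be its complement.

Suppose that $|Z_a|\le z_*$, $b\in\mathcal F_a$, and $u\ge u_*$. Since $(\sqrt{2\Lambda}+1)\eta z_*\le\delta$, the bounds (3) show that
$$
\min\{G(|Z_b|),G(|Z_b^\circ|)\}\le u\quad\Longrightarrow\quad\max\{G(|Z_b|),G(|Z_b^\circ|)\}\le e^\delta u. \tag{10}
$$
Define the event
$$
\mathcal G_a=\{N_{\mathcal N_a}(Z^\circ,u)\le\delta N_{\mathcal F_a}(Z^\circ,e^{2\delta}u)\text{ for all }u\ge u_*\},
$$
which is independent of $Z_a$. On $\mathcal G_a\cap\{|Z_a|\le z_*\}$, (10) gives, for $u\ge u_*$,
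$$
N(\tilde Z,u)\le N(Z,e^\delta u)+N_{\mathcal N_a}(Z^\circ,u)\le(1+\delta)N(Z,e^{3\delta}u).
$$
By (7), $\tilde U\le U_{\alpha e^{4\delta}}(Z)$ on this event, so $\Delta_a$ is at most the variable in (9). Off this event we use (8) and $\mathrm P(|Z_a|>z_*)\le u_*^2$. We obtain
$$
\mathrm E\Delta_a\le e^\delta+u_*+e^\delta(1+\Lambda)\mathrm P(\mathcal G_a^c). \tag{11}
$$

*Step 3: the exceptional events.* Let $u_j=e^{-j\delta}$ for integers $0\le j\le\Lambda/\delta$. Let $B_a$ be the set of vectors $y$ such that $N_{\mathcal N_a}(y,u_j)>(\delta/4)N(y,u_j)$ for some $j$. By symmetry of $r_{ab}$,
$$
\sum_aN_{\mathcal N_a}(y,u)\le\epsilon q\eta^{-3}N(y,u).
$$
Every vector $y$ thus belongs to at most $4(1+\Lambda/\delta)\epsilon q/(\delta\eta^3)$ of the sets $B_a$. Consequently,
$$
\sum_a\mathrm P(Z\in B_a)\le Cq\epsilon\Lambda^4/\delta^5. \tag{12}
$$

The reflected vector $Z'_b=Z_b^\circ-r_{ab}Z_a$ has the same law as $Z$, and $|Z_b^\circ|\le\max(|Z_b|,|Z_b'|)$. Suppose that $|Z_a|\le z_*$ and that neither $Z$ nor $Z'$ is in $B_a$. For both vectors, $N_{\mathcal N_a}\le(\delta/2)N_{\mathcal F_a}$ at each grid point. Given $u\in[u_*,1]$, choose $u_j\in[u,e^\delta u]$. Applying (10) to both vectors gives
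$$
N_{\mathcal N_a}(Z^\circ,u)\le N_{\mathcal N_a}(Z,u_j)+N_{\mathcal N_a}(Z',u_j)\le\delta N_{\mathcal F_a}(Z^\circ,e^{2\delta}u).
$$
The counts are constant for $u\ge1$, so $\mathcal G_a$ occurs. By independence,
$$
\mathrm P(\mathcal G_a^c)\,\mathrm P(|Z_a|\le z_*)\le2\,\mathrm P(Z\in B_a).
$$
Since $z_*\ge2$, we have $\mathrm P(\mathcal G_a^c)\le3\,\mathrm P(Z\in B_a)$. Sum (11) over the coordinates with mean zero, divide by $q$, and use (12). ∎

### 6.5 Proof of Theorem 2

Fix $\alpha_0>0$ and consider $\alpha\in[\alpha_0,1)$. By Proposition 1, Lemma 3 applies with $\epsilon=CD/q$. We first choose a floor $u_*\ge u_p$ such that
$$
u_*\to0\qquad\text{and}\qquad\epsilon\Lambda^{10}\to0. \tag{13}
$$

In the two-sample case, take $u_*=u_p$. In the one-sample case, a pair that is not strong has $\rho_{ij}^2\le C(\log p)/n$. Hence
$$
D\le p+2S+Cp^2(\log p)/n .
$$

- If $S<D/4$, then $\epsilon\le C\{p^{-1}+(\log p)/n\}$, and we again take $u_*=u_p$.
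- If $S\ge D/4$, take $u_*=\alpha_0D/(8q)$. Then $\Lambda=\log(1/\epsilon)+O(1)$, so (13) follows from $\epsilon\to0$. By Lemma 1, with probability tending to one $N(T,u_*)\ge S/2$. On this event, $\hat u\ge u_*$ for all $\alpha\ge\alpha_0$.

Now use (4) and Lemma 2. In every case there is an event $\Omega$, not depending on $\alpha$ and with probability tending to one, on which (5) holds and
$$
\mathrm{FDP}(\alpha)\le\frac{\alpha V(T,U_\alpha(T))}{qU_\alpha(T)}. \tag{14}
$$
Let $\delta=\max\{\delta_0,(\epsilon\Lambda^4)^{1/6}\}$. By (13) and $\Lambda\le3\log p$, both $\delta\Lambda$ and $\epsilon(\Lambda/\delta)^5$ tend to zero. The bound in Lemma 3 is therefore $1+o(1)$.

*Part (a).* Write $\alpha_k=\alpha e^{k\delta}$ for $k\ge1$. On $\Omega$, (5) and (7) give
$$
U_\alpha(T)\le U_{\alpha_2}(Z),\qquad U_{\alpha_6}(Z)\le U_{\alpha_8}(T).
$$
Let $\varrho=U_\alpha(T)/U_{\alpha_8}(T)\in(0,1]$. Since the FDP is at most one, $\mathrm{FDP}\le\varrho\,\mathrm{FDP}+\log(1/\varrho)$. By (14) and (5), on $\Omega$,
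$$
\mathrm{FDP}(\alpha)\le\alpha e^\delta\,\frac{V(Z,e^\delta U_{\alpha_2}(Z))}{qU_{\alpha_6}(Z)}+\log(1/\varrho).
$$
Put $\ell(\alpha)=\mathrm E\log U_\alpha(T)$. Lemma 3 gives, uniformly in $\alpha\in[\alpha_0,1)$,
$$
\mathrm{FDR}(\alpha)\le\alpha+o(1)+\ell(\alpha e^{8\delta})-\ell(\alpha).
$$
On $(0,e^{8\delta}]$, the function $\ell$ is nondecreasing with values in $[-\Lambda,8\delta]$. Hence
$$
\int_{\alpha_0}^1\{\ell(\alpha e^{8\delta})-\ell(\alpha)\}\frac{d\alpha}\alpha\le8\delta(\Lambda+8\delta)\to0. \tag{15}
$$
Levels below $\alpha_0$ contribute at most $\alpha_0$ to the integral in (a). Let $\alpha_0\to0$.

*Part (b).* Take $\alpha_0=\alpha$. We may assume $\alpha/\gamma<1$. Fix $\alpha/\gamma<s_1<s_2<1$, and define the increasing family of events
$$
E_s=\{sV(Z,u)\ge qu\text{ for some }u\ge u_*\}.
$$
By (14) and (5), $\Omega\cap\{\mathrm{FDP}(\alpha)\ge\gamma\}\subset E_{s_1}$ for large $p$.

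Let $U_s^0$ be the threshold of Section 6.4 for the subvector $(Z_a)_{a\in\mathcal H_0}$. On $E_s$ we have $sV(Z,U_s^0)\ge qU_s^0$. As in part (a),
$$
I_{E_s}\le\frac{sV(Z,U_s^0)}{qU^0_{se^{4\delta}}}+\log\frac{U^0_{se^{4\delta}}}{U_s^0}.
$$
Take expectations, apply Lemma 3 to the subvector, and average over $s\in[s_1,s_2]$. The logarithmic term contributes $o(1)$, as in (15). Thus $\limsup\mathrm P(E_{s_1})\le s_2$. Let $s_2\downarrow\alpha/\gamma$.

*Part (c).* The rejection sets increase with the level. By Lemma 1, all but a fraction $o_P(1)$ of the alternatives are rejected at every level. Hence, uniformly in $\alpha'\ge\alpha$,
$$
\mathrm{FDP}(\alpha)\le\mathrm{FDP}(\alpha')+o_P(1).
$$
This also holds when $q_1=0$. Take expectations, average over $\alpha'\in[\alpha,\alpha+\varepsilon]$, apply (a), and let $\varepsilon\to0$. ∎

### 6.6 Proof of Theorem 3

*Step 1: the moments.* Write $\chi_s=(-1)^{s\cdot w}$. Then $\mathrm E\chi_s$ equals $1$ for $s=0$, equals $\beta$ for $s\in H\setminus\{0\}$, and vanishes for $s\notin H$. Also,
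$$
X_{s,l}X_{s',l'}=g^2\chi_{s+s'} .
$$
Call $s+s'$ the class of this pair. A pair is null exactly when its class is outside $H$. Each nonzero class contains $pd/2$ pairs. Thus
$$
q=(K-d^{-1})\frac{pd}2,\qquad q_1=(M-d^{-1})\frac{pd}2,\qquad D=pd\{1+(M-1)\beta^2\}.
$$
The coordinates are standard normal and $\mathrm Ef_a^2=3-\rho_{ij}^2\ge2$, so (A1)–(A3) hold. Every alternative is eventually strong. This proves the claims about $S$ and $D$.

*Step 2: a Poisson limit.* Null pairs in the same class $s$ have the same $W_a$. Their coordinates in the Gaussian vector of Lemma 2 therefore equal a common variable $\zeta_s$, and
$$
\mathrm{cov}(\zeta_s,\zeta_{s'})=\mathrm E\,g^4\chi_s\chi_{s'}/3=\mathrm E\chi_{s+s'} .
$$
The $\zeta_s$ are independent across cosets of $H$ and have correlation $\beta$ within a coset. Define
$$
\Pi_K(y)=\mathrm{Card}\{s\notin H:G(|\zeta_s|)\le y/K\}.
$$
This is a sum of $K/M-1$ independent counting processes, each with intensity $M/K$. Two standard normal variables with correlation bounded away from $\pm1$ both exceed $t$ in absolute value with probability $o(G(t))$. Each coset therefore has probability $o(1/K)$ of placing two points in a given bounded interval. By the Poisson limit theorem for independent superpositions, $\Pi_K$ converges in distribution to a unit-rate Poisson process $\Pi$.

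We also have $\mathrm E\Pi_K(y)\le y$ and $\mathrm{var}\,\Pi_K(y)\le My$. For each fixed $\tau>0$, Chebyshev's inequality on a geometric grid gives
$$
\mathrm P\{\Pi_K(y)>(1+\tau)y\text{ for some }y\ge y_0\}\le C_\tau/y_0 . \tag{16}
$$

*Step 3: the threshold.* Put $y=(K-d^{-1})u$ and $\hat\Pi(y)=2V(T,u)/(pd)$. The floor $u_p$ corresponds to some $y_p>0$ with $y_p\to0$. By (5), there are constants $c_p\downarrow1$ such that, with probability tending to one,
$$
c_p^{-1}\Pi_K(y/c_p)\le\hat\Pi(y)\le c_p\Pi_K(c_py)\qquad\text{for all }y\ge y_p. \tag{17}
$$
By Lemma 1, the inequality $\alpha N(T,u)\ge qu$ becomes
$$
\alpha\{\nu+o_P(1)+\hat\Pi(y)\}\ge y, \tag{18}
$$
uniformly in $y\ge y_p$. The $o_P(1)$ term is absent when $\nu=0$, since then $q_1=0$. By (16), with $(1+\tau)\alpha<1$, the solutions of (18) are bounded in probability. We may thus restrict $y$ to a bounded interval and, by Skorokhod representation, assume almost sure convergence there.

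Define
$$
J=\max\{j\ge0:\Pi(\alpha(\nu+j))\ge j\},
$$
which is finite because $\alpha<1$. Maximality forces $\Pi(\alpha(\nu+J))=J$. Almost surely, $\Pi$ has no jump at any point $\alpha(\nu+j)$.

If $y$ solves (18) and $j=\Pi_K(c_py)$, then (17) gives $y\le\alpha(\nu+j)+o(1)$. For large $p$ this implies $\Pi(\alpha(\nu+j))\ge j$, and so $j\le J$. Conversely, if $\nu+J>0$, every fixed $y$ slightly below $\alpha(\nu+J)$ eventually solves (18). The largest solution then tends to $\alpha(\nu+J)$. The numbers of false and true rejections, divided by $pd/2$, tend to $J$ and $\nu$.

If $\nu+J=0$, then $j\le J$ forces $\hat\Pi(y)=0$, so (18) has no solution with $y\ge y_p$. By Lemma 2, nothing is then rejected, outside an event of vanishing probability. In both cases the FDP tends to $J/(J+\nu)$.

*Step 4: the law of $J$.* The event $J=j$ occurs exactly when $\Pi(\alpha(\nu+j))=j$ and
$$
\Pi(\alpha(\nu+j+i))-\Pi(\alpha(\nu+j))<i\qquad\text{for all }i\ge1 .
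$$
These two conditions are independent. The ballot theorem (Takács 1967) states that the partial sums $s_i$ of independent, identically distributed nonnegative integer variables with mean $\alpha<1$ satisfy $\mathrm P(s_i<i\text{ for all }i\ge1)=1-\alpha$. This proves (2).

Write $\pi_\nu(j)$ for the probability in (2). For $j\ge1$,
$$
\frac j{\nu+j}\,\pi_\nu(j)=\alpha\,\pi_{\nu+1}(j-1).
$$
Summing over $j$ gives $\mathrm E\{J/(J+\nu)\}=\alpha$. Hence $\mathrm{FDR}(\alpha)\to\alpha$.

*Step 5: two samples.* Let $d=1$. Then $\mathrm Ef_{al}^2=3(1-\rho_{ijl}^2)$, so (A3) holds. The null pairs and strong alternatives are the same as above. A null pair has zero correlation in both populations, so $W_a$ again depends only on its class. The $\zeta_s$ are independent across cosets and have correlation $\beta n_2/n\le\beta$ within a coset. Steps 2–4 apply without change. ∎
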